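# Stability and Stationary Points of Nonconvex Risks at Rate $\tilde O(1/\sqrt n)$

Claude

*Autonomous unpublished manuscript*

## Abstract

Given $n$ examples of a smooth, Lipschitz, nonconvex loss on $\mathbb R^d$, known methods make the population gradient as small as $\tilde O(\min\{\sqrt{d/n},\,n^{-1/3}\})$. The known lower bound is $\Omega(n^{-1/2})$. We give a polynomial-time first-order method with rate $\tilde O\big(n^{-1/2}+(d/n^2)^{1/3}\big)$. This determines the minimax rate, up to a logarithm, for all $d\le\sqrt n$, where it equals the convex rate. For bounded losses, a warm start extends the range to $d\le n^{2/3}$. The proof bounds the sum of the squared gradient errors along an entire trajectory by the square of one stability parameter, plus sampling terms.

## 1 Introduction

In nonconvex learning, a standard goal is a point where the gradient of the population risk is small. For convex smooth losses, $n$ examples give gradient norm $\tilde\Theta(n^{-1/2})$ in every dimension [2]. Without convexity, two rates are known. Uniform convergence of gradients gives $\tilde O(\sqrt{d/n})$ [3, 4]. One pass of variance reduction gives $O(n^{-1/3})$ [5].

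The second rate is optimal in high dimension if $n$ counts gradient calls [7], but a learner may reuse its examples. Arora et al. [8] note that no sample lower bound is known beyond the convex one. The known bounds therefore differ polynomially as soon as $d$ is any power of $n$. This leaves the following question.

*Can a nonconvex learner reach the convex rate $\tilde O(n^{-1/2})$ when the dimension grows polynomially with $n$?*

We show that it can. Following Zhu, Li, Yi and Liu [1], we control the generalization gap of gradients by a form of replace-one stability, with no covering argument. They also use curvature, in the form of the Polyak–Łojasiewicz (PL) condition, so that the stability parameter $\beta$ enters the final bound as $\beta^2$.

A general nonconvex risk has no such curvature, and its gradient trajectories need not be stable. We build both properties into the gradient estimator. Noise gives stability. Curvature comes from weighting each example by the derivative of a concave potential, and correcting the weights against a second estimator that is consulted half as often. Ordinary stability bounds charge a squared bias of $\beta^2$ to every query. Our bound charges $\beta^2$ once to all queries together.

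Our contributions are as follows; Table 1 compares them with earlier results.

- We estimate $N$ adaptively chosen population gradients with average squared error $\tilde O(1/n+dN/n^2)$.
- We obtain the stationarity rate $\tilde O(n^{-1/2}+(d/n^2)^{1/3})$. It is optimal up to a logarithm for $d\le\sqrt n$, and it improves polynomially on both known rates for $d=n^a$ with any $0<a<1$. We do not prove that its second term is optimal.

**Table 1.** Bounds on $\mathbb E\|\nabla F\|$ for Lipschitz losses and $d\le n$. Constants and logarithms are omitted.

| Reference | Method | Assumptions | Rate |
|---|---|---|---|
| [3, 4] | uniform convergence | $f$ smooth | $\sqrt{d/n}$ |
| [5] | one pass | $f$ smooth | $n^{-1/3}$ |
| [6] | one pass | $F$ smooth | $n^{-1/4}$ |
| Theorem 4 | stability | $F$ smooth | $d^{1/4}n^{-1/2}$ |
| Theorem 5 | stability | $f$ smooth | $n^{-1/2}+d^{1/3}n^{-2/3}$ |
| Theorem 6 | stability, warm start | $f$ smooth and bounded | $n^{-1/2}+d^{1/2}n^{-5/6}$ |
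| [2, 8], Proposition 1 | lower bound | $f$ smooth | $n^{-1/2}$ |

**Notations.** Examples are i.i.d. from a distribution $\rho$ on $\mathcal Z$, and $\rho(q)=\mathbb E_{z\sim\rho}\,q(z)$. The sample $S^{(i)}$ is $S$ with $z_i$ replaced by an independent copy $z_i'$. The loss is $f:\mathbb R^d\times\mathcal Z\to\mathbb R$. Its population risk is $F(w)=\rho(f(w;\cdot))$, assumed finite, and its empirical risk is $F_S$. Norms are Euclidean unless marked, logarithms are natural, and $\lesssim$ hides universal constants. All maps are jointly measurable.

## 2 Related Work

Stability in gradients was introduced by Lei [9] and Fan and Lei [10]. It was sharpened in [1], and Nguyen-Cung and Nguyen [11] develop further concentration bounds for it. These bounds require a stable algorithm, which [1] obtains under the PL condition. Chen et al. [12] study sample reuse for second-order stationarity, and their matching bounds concern the high-dimensional worst case.

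Differential privacy gives stability without convexity, and Zhou et al. [13] use it to bound population gradients. At privacy level $\varepsilon$, Arora et al. [8] reach an *empirical* gradient norm of $\tilde O((\sqrt d/(n\varepsilon))^{2/3})$. The usual transfer to the population adds $O(\varepsilon)$, giving at best $d^{1/5}n^{-2/5}$. This is a weighted geometric mean of $\sqrt{d/n}$ and $n^{-1/3}$, so it never beats both. Theorem 5 attains on the population the empirical rate for constant $\varepsilon$, up to the sampling error.

Our estimator belongs to adaptive data analysis [15]. There, noise addition answers $T$ scalar queries with squared error $\tilde O(\sqrt T/n)$ each [16, 17], and order $n^2$ queries cannot be answered in general [18]. Theorem 2 gives $\tilde O(1/n+T/n^2)$ on average over the queries. We are not aware of an earlier bound of this order.

Several ingredients are borrowed.

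- Updating weights by residuals is the idea behind private multiplicative weights [19].
- The telescoping argument in Lemma 2 adapts the energy argument for the LMS filter [20].
- Negative quadratic offsets appear in [21].
- The reduction from vector to scalar queries is due to Feldman, Guzmán and Vempala [25].
- Dyadic variance reduction follows [26, 8], and the warm start follows Lowy, Ullman and Wright [14].

## 3 Stability and Generalization

This section concerns estimation only. It uses neither smoothness nor convexity.

### 3.1 A Generalization Bound Quadratic in Stability

We measure stability through the law of the output. The following notion is zero-concentrated differential privacy with parameter $\beta^2/2$ [22].

**Definition 1 (Stability in law).** A randomized algorithm $A$ is *$\beta$-stable in law* if, for all neighboring samples $S$ and $S^{(i)}$, the law of $A(S^{(i)})$ has a density $R$ with respect to the law of $A(S)$ such that
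$$\mathbb E_A\big[R(A(S))^p\big]\le e^{p(p-1)\beta^2/2}\qquad\text{for all }p\ge1 .$$

Our potential is the identity minus a Huber function:
$$H(x)=\begin{cases}x^2/4,&|x|\le2,\\ |x|-1,&|x|>2,\end{cases}\qquad \Phi(x)=x-H(x).$$
Its derivative $\Phi'$ takes values in $[0,2]$ and is $\tfrac12$-Lipschitz. Also $\Phi(0)=0$ and $\Phi'(0)=1$.

**Theorem 1 (Generalization with an offset).** Let $A$ be $\beta$-stable in law on samples $S=(z_1,\dots,z_m)$, with $0<\beta\le1/2$. Suppose its output determines a function $u:\mathcal Z\to\mathbb R$ and a square-integrable bound $U\ge\sup_z|u(z)|$. Then
$$\mathbb E\Big[\frac1m\sum_{i=1}^m\Phi(u(z_i))-\rho(u)\Big]\le2\beta^2+2e^{-1/(9\beta^2)}\sqrt{\mathbb EU^2}.$$

**Remark 1.** Without the offset $H$, the gap can be of order $\beta U$. The offset plays the role that the PL condition plays in [1]: it makes the dependence on $\beta$ quadratic. Here it also removes the size of $u$ from the leading term. We can therefore take $u$ to be a sum over a whole trajectory.

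### 3.2 Sharper Generalization Bounds in Gradients

A *query* is a function $q:\mathcal Z\to[-1,1]$. A *mechanism* holds examples and answers each query with an estimate of $\rho(q)$. An *analyst* chooses each query from the earlier answers and its own randomness. That randomness is independent of the mechanism's examples and random choices. The analyst may know $\rho$.

We define a mechanism $\mathsf M_\ell$ for $2^\ell$ queries by recursion. Mechanism $\mathsf M_0$ holds $m_0$ examples and answers its one query with the sample mean.

For $\ell\ge1$, mechanism $\mathsf M_\ell$ holds $m=m_\ell\ge2$ examples $z_1,\dots,z_m$. It also holds a copy of $\mathsf M_{\ell-1}$ with separate examples. Set
$$\sigma^2=\frac1m+\frac{144\cdot2^\ell\log m}{m^2},\qquad u_0\equiv0 .$$
For $s=1,\dots,2^{\ell-1}$, do the following.

1. For $t=2s-1$ and then $t=2s$, receive $q_t$, draw a fresh $\zeta_t\sim\mathcal N(0,\sigma^2)$, and return
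$$a_t=\frac1m\sum_{i=1}^m\Phi'\big(u_{s-1}(z_i)\big)\,q_t(z_i)+\zeta_t .$$
2. Draw $t(s)$ uniformly from $\{2s-1,2s\}$. Send $q_{t(s)}$ to $\mathsf M_{\ell-1}$, and let $b_s$ be its answer clipped to $[-1,1]$.
3. Set $u_s=u_{s-1}+(a_{t(s)}-b_s)\,q_{t(s)}$.

Only the numbers $u_s(z_i)$ need to be stored. If an answer exceeds that of $\mathsf M_{\ell-1}$, step 3 lowers the weights of the examples that pushed it up.

Let $\Xi$ collect the analyst's randomness, the coins $t(s)$, and all examples and randomness of $\mathsf M_{\ell-1}$.

**Lemma 1 (Stability).** The map $(z_1,\dots,z_m)\mapsto(\Xi,a_1,\dots,a_{2^\ell})$ is $\beta$-stable in law, with $\beta^2=16\cdot2^\ell/(m^2\sigma^2)$.

**Lemma 2 (Energy inequality).** Put $k=2^{\ell-1}$, $e_s=a_{t(s)}-\rho(q_{t(s)})$ and $e_s'=b_s-\rho(q_{t(s)})$. On every run,
$$\sum_{s=1}^ke_s^2\le\sum_{s=1}^k(e_s')^2+2\sum_{s=1}^k\zeta_{t(s)}^2+2\Big[\frac1m\sum_{i=1}^m\Phi(u_k(z_i))-\rho(u_k)\Big].$$

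Theorem 1 controls the bracket. The errors of $\mathsf M_{\ell-1}$ enter with coefficient one, so errors add across levels and are not amplified.

**Theorem 2 (Scalar queries).** For every integer $T\ge1$ and real $n>0$, there is a mechanism using at most $n$ examples such that, for every $\rho$ and every analyst,
$$\mathbb E\,\frac1T\sum_{t=1}^T\big(a_t-\rho(q_t)\big)^2\lesssim\frac{\log^2(2T)}n+\frac{T\log(2+n)}{n^2}.$$

**Theorem 3 (Gradient queries).** Let $N\ge1$ be an integer and let $n,G>0$. There is a mechanism using at most $n$ examples that answers any $N$ adaptive queries $g_t:\mathcal Z\to\mathbb R^d$ satisfying $\sup_z\|g_t(z)\|\le G$ with vectors $\hat g_t$ such that
$$\mathbb E\,\frac1N\sum_{t=1}^N\|\hat g_t-\rho(g_t)\|^2\lesssim G^2\Big(\frac{\log^2(4dN)}n+\frac{dN\log(2+n)}{n^2}\Big).$$

**Remark 2.** For $G=1$, sample splitting gives $N/n$ and plain noise addition gives $\tilde O(\sqrt{dN}/n)$. Theorem 3 gives $\tilde O(1/n)$ whenever $dN\le n$. It controls only the average error, which is what descent methods need.

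## 4 Application

Throughout this section, $d\le n$ and each $f(\cdot;z)$ is differentiable and $M$-Lipschitz. Dominated convergence then gives $\nabla F(w)=\rho(\nabla f(w;\cdot))$. A function is *$\gamma$-smooth* if its gradient is $\gamma$-Lipschitz. In Sections 4.1 and 4.2, we are given a point $w_0$ and a bound $\Delta>0$ with $F(w_0)-\inf F\le\Delta$. Write
$$\kappa=\frac{\gamma\Delta}{M^2},\qquad \Lambda=\log(2+n+\kappa),\qquad \nu=\frac{d\Lambda}{n^2}.$$

Each algorithm computes gradient estimates $v_t$ and takes the steps
$$w_{t+1}=w_t-\eta\,\frac{v_t}{\|v_t\|},\qquad t=0,\dots,N-1,\tag{1}$$
with $w_{t+1}=w_t$ if $v_t=0$. It returns a uniformly random point $\hat w$ among $w_0,\dots,w_{N-1}$.

### 4.1 Gradient Descent

Let $v_t$ be the answer of the mechanism of Theorem 3 to the query $\nabla f(w_t;\cdot)$. Take $N=\lceil\sqrt{\kappa/\nu}\,\rceil$ and $\eta=\sqrt{\Delta/(\gamma N)}$.

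**Theorem 4.** If $F$ is $\gamma$-smooth, then
$$\mathbb E\|\nabla F(\hat w)\|\lesssim\frac{M\Lambda}{\sqrt n}+\Big(\frac{M^2\gamma\Delta\,d\Lambda}{n^2}\Big)^{1/4}.$$

**Remark 3.** The individual losses need not be smooth. Gradient norm $\epsilon$ is reached with $\tilde O(\sqrt d\,\epsilon^{-2})$ examples when $d\le\epsilon^{-4}$. A net argument needs $\tilde O(d\epsilon^{-2})$, and stochastic gradient descent needs $O(\epsilon^{-4})$ [6].

### 4.2 Variance-Reduced Gradient Descent

When every loss is smooth, gradient differences are small queries. Set
$$K=\big\lceil(\kappa^2/\nu)^{1/3}\big\rceil,\qquad J=\big\lceil\tfrac12\log_2n\big\rceil,\qquad N=K2^J,\qquad \eta=\frac{M}{\gamma2^J}.$$
For $j=0,\dots,J$, let $\mathsf G_j$ be an independent copy of the mechanism of Theorem 3 with
$$n_j=\tfrac n8\,2^{-(J-j)/4},\qquad G_j=M2^{j-J}.$$
Since $\sum_{i\ge0}2^{-i/4}<8$, these copies use at most $n$ examples in total.

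At time $t$, let $j=j(t)$ be the largest integer in $\{0,\dots,J\}$ such that $2^j$ divides $t$.

- If $j=J$, let $v_t$ be the answer of $\mathsf G_J$ to $\nabla f(w_t;\cdot)$.
- If $j<J$, let $v_t$ be $v_{t-2^j}$ plus the answer of $\mathsf G_j$ to $\nabla f(w_t;\cdot)-\nabla f(w_{t-2^j};\cdot)$.

**Theorem 5.** If every $f(\cdot;z)$ is $\gamma$-smooth, then
$$\mathbb E\|\nabla F(\hat w)\|\lesssim\frac{M\Lambda}{\sqrt n}+\Big(\frac{M\gamma\Delta\,d\Lambda}{n^2}\Big)^{1/3}.$$

Lower bounds of order $n^{-1/2}$ are known [2, 8]. We include a version for bounded losses, so that it also applies to Section 4.3.

**Proposition 1.** For every $d$, there is a $1$-Lipschitz, $1$-smooth loss with values in $[0,1]$ such that every algorithm using $n$ examples has $\mathbb E\|\nabla F(\hat w)\|\ge1/(32\sqrt n)$ for some $\rho$.

**Remark 4.** Take $M=\gamma=\Delta=1$ and $d\le\sqrt n$. Theorem 5 and Proposition 1 place the minimax rate between constant multiples of $1/\sqrt n$ and $\log(2+n)/\sqrt n$. For $n^{1/3}\le d\le n^{1/2}$, the best earlier rate was $n^{-1/3}$.

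The algorithm accesses the losses only through gradients. Given the fixed matrix of Lemma 3, it runs in time polynomial in $n$ and $\kappa$. It evaluates each example many times, so it does not contradict the oracle lower bound of [7].

**Remark 5.** A high-probability bound follows by repetition. Let $k=\lceil\log_2(2/\delta)\rceil$ and $n'=\lfloor n/(2k)\rfloor$, and assume $d\le n'$. Run $k$ independent copies on $n'$ examples each. By Markov's inequality, with probability at least $1-\delta/2$ some output meets twice the expected bound.

Return the output with the smallest empirical gradient on the remaining examples. By the vector Hoeffding inequality, all $k$ validation errors are $O(M\sqrt{k/n})$ with probability at least $1-\delta/2$. Thus the bound of Theorem 5, with $n'$ in place of $n$, holds with probability at least $1-\delta$.

### 4.3 Warm Start by Empirical Risk Minimization

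For bounded losses, global empirical minimization reduces the available descent to about $\sqrt{d/n}$. This step need not be computationally efficient.

Take the parameters of Section 4.2 with $M=\gamma=1$ and $\Delta=\sqrt{d/n}$. Using a separate sample $S_0$ of size $n$, start that algorithm from
$$w_0\in\arg\min_w\Big\{F_{S_0}(w)+\frac\Delta K\|w\|\Big\}.$$

**Theorem 6.** If every loss is $1$-Lipschitz, $1$-smooth and takes values in $[0,1]$, this algorithm uses at most $2n$ examples and satisfies
$$\mathbb E\|\nabla F(\hat w)\|\lesssim\log(2+n)\Big(\frac1{\sqrt n}+\frac{\sqrt d}{n^{5/6}}\Big).$$

**Remark 6.** Together with Proposition 1, this gives the minimax rate $\tilde\Theta(n^{-1/2})$ for bounded losses whenever $d\le n^{2/3}$.

## 5 Conclusion

Up to a logarithm, finding a stationary point of a smooth nonconvex risk has the convex rate $n^{-1/2}$ when $d\le\sqrt n$. For bounded losses this holds when $d\le n^{2/3}$. The factor $\sqrt d$ from uniform convergence is therefore not intrinsic to the problem. Our results do not determine the optimal rate for larger $d$, or whether the logarithm is needed.

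## Appendix A: Additional Lemmata

**Lemma 3 (Kashin representation [23, 24]).** There is a universal constant $C_0$ with the following property. For each $d$, there is a matrix $V\in\mathbb R^{d\times2d}$ with $VV^\top=I_d$ such that every $x\in\mathbb R^d$ equals $Vc$ for some $c$ with $\|c\|_\infty\le C_0\|x\|/\sqrt{2d}$.

We write $c(x)$ for the vector of least Euclidean norm with these two properties. It solves a convex quadratic program and is a Borel function of $x$.

The next lemma is standard; see [27].

**Lemma 4.** If $F$ is $\gamma$-smooth, the iterates (1) satisfy
$$\frac1N\sum_{t<N}\|\nabla F(w_t)\|\le\frac{F(w_0)-F(w_N)}{\eta N}+\frac{\gamma\eta}2+\frac2N\sum_{t<N}\|v_t-\nabla F(w_t)\| .$$

*Proof.* Let $\xi_t=\|v_t-\nabla F(w_t)\|$. If $v_t\ne0$, then
$$\big\langle\nabla F(w_t),v_t/\|v_t\|\big\rangle\ge\|v_t\|-\xi_t\ge\|\nabla F(w_t)\|-2\xi_t .$$
Smoothness gives
$$F(w_{t+1})\le F(w_t)-\eta\|\nabla F(w_t)\|+2\eta\xi_t+\gamma\eta^2/2 .$$
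This also holds if $v_t=0$, because then $\xi_t=\|\nabla F(w_t)\|$. Sum over $t$ and divide by $\eta N$. ∎

## Appendix B: Proofs of Section 3

**Proof of Theorem 1.** Fix $i$, and consider two laws of the triple $(S,z_i',Y)$. Under $\mathbb P$, the output is $Y=A(S)$. Under $\mathbb Q$, it is $Y=A(S^{(i)})$. By Definition 1, the density $R=d\mathbb Q/d\mathbb P$ satisfies $\mathbb E_{\mathbb P}R^p\le e^{p(p-1)\beta^2/2}$.

Let $X=u(z_i)$, where $u$ is determined by $Y$. The output $Y$ has the same marginal under both laws, and it is independent of $z_i$ under $\mathbb Q$. Hence
$$\mathbb E_{\mathbb P}\,\rho(u)=\mathbb E_{\mathbb Q}X=\mathbb E_{\mathbb P}[RX].$$
It follows that
$$\mathbb E_{\mathbb P}\big[\Phi(X)-\rho(u)\big]=\mathbb E_{\mathbb P}\big[(1-R)X-H(X)\big].$$

For $|y|\le1$, the concave function $x\mapsto yx-H(x)$ is maximized at $x=2y$, with value $y^2$. Take $y=\max\{1-R,-1\}$, so that $1-R=y-(R-2)_+$. Then
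$$(1-R)X-H(X)\le(R-1)^2+(R-2)_+U .$$
The first term has expectation at most $e^{\beta^2}-1\le2\beta^2$.

For the second term, take $p=(\log2)/\beta^2\ge2$. Then
$$\mathbb E_{\mathbb P}(R-2)_+^2\le2^{2-p}\,\mathbb E_{\mathbb P}R^p\le4e^{-p\log2+p^2\beta^2/2}=4e^{-(\log2)^2/(2\beta^2)} .$$
Since $(\log2)^2/4>1/9$, Cauchy–Schwarz bounds the expectation of $(R-2)_+U$ by $2e^{-1/(9\beta^2)}\sqrt{\mathbb EU^2}$. Average over $i$. ∎

**Proof of Lemma 1.** The law of $\Xi$ does not depend on $z_1,\dots,z_m$, so we condition on $\Xi$.

Let $t$ belong to pair $s$. The answers $a_1,\dots,a_{t-1}$ determine the queries up to $q_t$, the replies $b_1,\dots,b_{s-1}$, and the function $u_{s-1}$. They therefore determine
$$\phi_t(z)=\Phi'(u_{s-1}(z))\,q_t(z)\in[-2,2].$$
Given these answers, $a_t$ is Gaussian with variance $\sigma^2$. Replacing $z_i$ by $z_i'$ shifts its mean by
$$\delta_t=\frac{\phi_t(z_i')-\phi_t(z_i)}m,\qquad|\delta_t|\le\frac4m .$$

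The likelihood ratio is thus
$$R=\prod_{t=1}^{2^\ell}\exp\Big(\frac{\delta_t\zeta_t}{\sigma^2}-\frac{\delta_t^2}{2\sigma^2}\Big).$$
Given the earlier answers, the $t$-th factor has $p$-th moment $\exp(p(p-1)\delta_t^2/(2\sigma^2))$. Bound $\delta_t^2$ by $16/m^2$ and integrate the factors from last to first. ∎

**Proof of Lemma 2.** Fix $s$, and write $q=q_{t(s)}$, $\zeta=\zeta_{t(s)}$ and $r=a_{t(s)}-b_s=e_s-e_s'$. Then $u_s-u_{s-1}=rq$. Since $\Phi'$ is $\frac12$-Lipschitz and $|q|\le1$, at every point of $\mathcal Z$ we have
$$\Phi'(u_{s-1})\,rq\le\Phi(u_s)-\Phi(u_{s-1})+r^2/4 .$$

Multiply the definition of $e_s$ by $r$. Using this inequality and $r\zeta\le r^2/4+\zeta^2$, we obtain
$$re_s\le\frac{r^2}2+\zeta^2+\frac1m\sum_{i=1}^m\big[\Phi(u_s(z_i))-\Phi(u_{s-1}(z_i))\big]-\rho(u_s-u_{s-1}).$$
Moreover,
$$re_s-\frac{r^2}2=\frac{e_s^2-(e_s')^2}2 .$$
Sum over $s$, use $u_0=0$ and $\Phi(0)=0$, and multiply by two. ∎

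**Proof of Theorem 2.** Let $\mathcal E_\ell$ be the supremum, over $\rho$ and analysts, of the expected average squared error of $\mathsf M_\ell$. The single query to $\mathsf M_0$ is independent of its examples, so $\mathcal E_0\le1/m_0$.

Fix $\ell\ge1$, a distribution and an analyst, and let $k=2^{\ell-1}$. We take the expectation of each term in Lemma 2.

*Left side.* The coin $t(s)$ is independent of both queries and both answers in pair $s$. Therefore
$$\mathbb E\sum_se_s^2=\frac12\,\mathbb E\sum_t\big(a_t-\rho(q_t)\big)^2,$$
which is $k$ times the expected average squared error of $\mathsf M_\ell$.

*Lower level.* The analyst and the top level of $\mathsf M_\ell$ together form an analyst for $\mathsf M_{\ell-1}$. Their randomness, which includes $z_1,\dots,z_m$, is independent of the examples and randomness of $\mathsf M_{\ell-1}$. Clipping does not increase the error. Hence $\mathbb E\sum_s(e_s')^2\le k\mathcal E_{\ell-1}$.

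*Noise.* The coins are independent of the noise, so $\mathbb E\zeta_{t(s)}^2=\sigma^2$.

*Bracket.* Lemma 1 and the two terms in $\sigma^2$ give
$$\beta^2\le\frac{32k}m,\qquad \beta^2\le\frac1{9\log m}\le\frac14 .$$
The output in Lemma 1 determines $u_k$ and the bound $U=\sum_s|a_{t(s)}-b_s|$. Each summand is at most $3+|\zeta_{t(s)}|$, so $\sqrt{\mathbb EU^2}\le k(3+\sigma)$. By Theorem 1, the bracket has expectation at most
$$\frac{64k}m+\frac{2k(3+\sigma)}m .$$

Combine these four estimates and divide by $k$. Since $4\sigma/m\le\sigma^2+2/m$ for $m\ge2$, we get
$$\mathcal E_\ell\le\mathcal E_{\ell-1}+3\sigma^2+\frac{142}{m_\ell}=\mathcal E_{\ell-1}+\frac{145}{m_\ell}+\frac{432\cdot2^\ell\log m_\ell}{m_\ell^2}.\tag{2}$$

It remains to allocate the examples. Let $L=\lceil\log_2T\rceil$. If $n<4(L+1)$, answering zero gives squared error at most $1$, which satisfies the theorem. Otherwise set
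$$m_\ell=\Big\lfloor\frac n{2(L+1)}+\frac n{16}\,2^{-(L-\ell)/4}\Big\rfloor,\qquad \ell=0,\dots,L .$$
Then $m_\ell\ge2$ and $\sum_\ell m_\ell\le n$. Each $m_\ell$ is at least half its unrounded value, so
$$\sum_\ell\frac1{m_\ell}\le\frac{4(L+1)^2}n,\qquad \sum_\ell\frac{2^\ell}{m_\ell^2}\le\frac{32^2\,2^L}{n^2}\sum_{i\ge0}2^{-i/2}.$$
Summing (2) gives
$$\mathcal E_L\lesssim\frac{(L+1)^2}n+\frac{2^L\log(2+n)}{n^2}.$$
Pad the $T$ queries with zero queries to reach $2^L<2T$. This costs at most a factor of two in the average. ∎

**Proof of Theorem 3.** For each vector query $g$, send the $2d$ scalar queries
$$q_j(z)=\frac{\sqrt{2d}}{C_0G}\,c_j(g(z))\in[-1,1]$$
to the mechanism of Theorem 2, with $T=2dN$. If the answers form the vector $a$, return $\hat g=\frac{C_0G}{\sqrt{2d}}Va$.

We have $g=\frac{C_0G}{\sqrt{2d}}Vq$ pointwise, and $V$ has operator norm one. Hence
$$\|\hat g-\rho(g)\|^2\le\frac{C_0^2G^2}{2d}\sum_{j=1}^{2d}\big(a_j-\rho(q_j)\big)^2 .$$
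Average over the $N$ vector queries and apply Theorem 2. ∎

## Appendix C: Proofs for Gradient Descent

**Proof of Theorem 4.** Since $d\le n$ and $\nu\ge n^{-2}$, we have $\log(4dN)\lesssim\Lambda$. Lemma 4, Theorem 3 and Cauchy–Schwarz give
$$\mathbb E\|\nabla F(\hat w)\|\lesssim M\Big(\sqrt{\frac\kappa N}+\frac\Lambda{\sqrt n}+\sqrt{\nu N}\Big).$$
By the choice of $N$,
$$\sqrt{\kappa/N}\le(\kappa\nu)^{1/4},\qquad\sqrt{\nu N}\le(\kappa\nu)^{1/4}+\sqrt\nu .$$
Finally, $\sqrt\nu\le\Lambda/\sqrt n$ and $M(\kappa\nu)^{1/4}=(M^2\gamma\Delta\nu)^{1/4}$. ∎

## Appendix D: Proofs for Variance-Reduced Gradient Descent

**Proof of Theorem 5.** We first check that Theorem 3 applies to each $\mathsf G_j$. Queries to $\mathsf G_J$ have norm at most $M=G_J$. For $j<J$, smoothness bounds each query by
$$\gamma\|w_t-w_{t-2^j}\|\le\gamma\eta2^j=G_j .$$
The number $N_j$ of queries to $\mathsf G_j$ is fixed in advance and satisfies $N_j\le N2^{-j}=K2^{J-j}$. The rest of the algorithm, including the other mechanisms, is an analyst for $\mathsf G_j$.

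Let $\xi_t$ be the norm of the error in the answer received at time $t$. Let $\bar\xi_j$ be its average over the times with $j(t)=j$. With $i=J-j$, Theorem 3 and Cauchy–Schwarz give
$$\mathbb E\bar\xi_j\lesssim M2^{-i}\Big(\frac{2^{i/8}\,(\log(4dK)+i)}{\sqrt n}+2^{3i/4}\sqrt{\nu K}\Big).$$
Both terms are summable in $i$, and $\log(4dK)\lesssim\Lambda$. Therefore
$$\sum_{j=0}^J\mathbb E\bar\xi_j\lesssim M\Big(\frac\Lambda{\sqrt n}+\sqrt{\nu K}\Big).$$

Now unroll the recursion for $v_t$. The population gradient differences telescope, so $v_t-\nabla F(w_t)$ is a sum of answer errors. The times involved are $t$ and those obtained by repeatedly clearing its lowest nonzero binary digit, until a multiple of $2^J$ is reached. A time $t'$ appears only if $t'\le t<t'+2^{j(t')}$. Consequently,
$$\frac1N\sum_{t<N}\|v_t-\nabla F(w_t)\|\le\frac1N\sum_{t'<N}2^{j(t')}\xi_{t'}\le\sum_{j=0}^J\bar\xi_j .$$

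We have $\eta N=KM/\gamma$ and $\gamma\eta\le M/\sqrt n$. Lemma 4 thus yields
$$\mathbb E\|\nabla F(\hat w)\|\le\frac{\gamma\,\mathbb E[F(w_0)-F(w_N)]}{MK}+CM\Big(\frac\Lambda{\sqrt n}+\sqrt{\nu K}\Big)\tag{3}$$
for a universal constant $C$. The assumption on $F(w_0)-\inf F$ has not been used so far.

Under that assumption, the first term is at most $M\kappa/K$. The choice of $K$ gives
$$\frac\kappa K\le(\kappa\nu)^{1/3},\qquad\sqrt{\nu K}\le(\kappa\nu)^{1/3}+\sqrt\nu\le(\kappa\nu)^{1/3}+\frac\Lambda{\sqrt n}.\tag{4}$$
The theorem follows from $M(\kappa\nu)^{1/3}=(M\gamma\Delta\nu)^{1/3}$. ∎

**Proof of Proposition 1.** Let $x$ be the first coordinate of $w$. For $z=(y_1,y_2)\in\{-1,1\}^2$, define
$$f(w;z)=\tfrac14\,(2+y_1\cos x+y_2\sin x).$$
This loss is $1$-Lipschitz, $1$-smooth and takes values in $[0,1]$.

Put $\theta=1/(2\sqrt n)$. Let $y_1,y_2$ be independent, with means $(\theta,0)$ under $\rho_1$ and $(0,\theta)$ under $\rho_2$. At every $w$, the two risks satisfy
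$$\|\nabla F_1(w)\|+\|\nabla F_2(w)\|=\frac\theta4\big(|\sin x|+|\cos x|\big)\ge\frac\theta4 .$$
Also,
$$\mathrm{KL}(\rho_1\|\rho_2)=\frac\theta2\log\frac{1+\theta}{1-\theta}\le2\theta^2 .$$
By Pinsker's inequality, the two laws of $\hat w$ are within total variation distance $1/2$. Integrating the gradient inequality against their common part shows that the two expected gradient norms sum to at least $\theta/8$. One of them is at least $\theta/16=1/(32\sqrt n)$. ∎

## Appendix E: Proofs for the Warm Start

**Proof of Theorem 6.** Here $\kappa=\Delta=\sqrt{d/n}\le1$, so $K\le n$ and $\Lambda\lesssim\log(2+n)$.

The objective defining $w_0$ is continuous and coercive, so a minimizer exists. Comparison with the origin gives $\|w_0\|\le K/\Delta\le K\sqrt n$. The iterates satisfy $\|w_N-w_0\|\le\eta N=K$. Thus $w_0$ and $w_N$ lie in the fixed ball $\mathcal B$ of radius $2K\sqrt n$ about the origin. By the optimality of $w_0$,
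$$F_{S_0}(w_0)-F_{S_0}(w_N)\le\frac\Delta K\|w_N-w_0\|\le\Delta .$$

The ball $\mathcal B$ has an $n^{-1/2}$-net with at most $(1+4n^2)^d$ points. Hoeffding's maximal inequality on this net, together with the Lipschitz property, gives
$$\mathbb E\sup_{w\in\mathcal B}|F_{S_0}(w)-F(w)|\lesssim\sqrt{d\Lambda/n}=\Delta\sqrt\Lambda .$$
Hence $\mathbb E[F(w_0)-F(w_N)]\lesssim\Delta\sqrt\Lambda$.

Apply (3) conditionally on $S_0$, take expectations, and use (4). This gives
$$\mathbb E\|\nabla F(\hat w)\|\lesssim\frac\Lambda{\sqrt n}+\sqrt\Lambda\,(\Delta\nu)^{1/3}=\frac\Lambda{\sqrt n}+\frac{\Lambda^{5/6}\sqrt d}{n^{5/6}} .$$
∎
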